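# SECOND ORDER LIMIT DISTRIBUTIONS FROM THE ONE-DIMENSIONAL CENTRAL LIMIT THEOREM, WITH APPLICATION TO L- AND M-STATISTICS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The main theorem of Boos (1977) assumes a second differential for a functional $T$ and $\sqrt n\|F_n-F\|=O_p(1)$. For i.i.d. observations and a symmetric, centered, square integrable kernel $Q$ with summable eigenvalues $\lambda_k$, it gives $\sum\lambda_kZ_k^2$ as the limiting law of $n$ times the error of linear approximation. We prove the theorem by computing one characteristic function in two ways. The central limit theorem is needed only on the line, and the spectrum is never truncated. The printed statement omits a term coming from the diagonal of $Q$. We supply this term, and show that the printed conclusion holds exactly when it tends to zero in probability, as it does for Boos's L- and M-statistic kernels. A short direct proof of his theorem on M-estimators is also given.

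## 1. Introduction

Limit theory for a statistic $T(F_n)$, with $F_n$ the empirical distribution function (d.f.) of a sample $X_1,\dots,X_n$ from $F$, goes back to von Mises (1947) and Filippova (1962). Boos (1977) considered the error left by the linear term,

$$R_n=n\big(T(F_n)-T(F)-T(F;F_n-F)\big). \tag{1.1}$$

His main result, Theorem 1, approximates $R_n$ by a quadratic form $n^{-1}\sum_i\sum_jQ(X_i,X_j)$ and concludes that

$$R_n\xrightarrow{d}\sum_k\lambda_kZ_k^2,\quad n\to\infty . \tag{1.2}$$

Here the $\lambda_k$ are the eigenvalues of $Q$ and the $Z_k$ are i.i.d. standard normal. The approximation is immediate from the definitions. The work lies in the limit theorem for the quadratic form, his Lemma 3, which he takes from Gregory (1977).

The simplest proof of that limit theorem known to us is the one in Serfling (1980, Section 5.5.2). It cuts the spectral expansion of $Q$ after $m$ terms and applies the $m$-dimensional central limit theorem. It then bounds the discarded part uniformly in $n$ through the variance of a degenerate U-statistic, bounds the tail of the limit, and interchanges the limits in $m$ and $n$. Other routes rest on stronger limit theorems. One uses the central limit theorem in Hilbert space. Another uses weak convergence of the empirical process and needs a kernel of locally bounded variation (Beutner and Zähle (2014)).

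Our aim is to do without all of these steps. We use the normal variables $Z_k$ to build a random function $g$, and consider the scalar sum $W_n=n^{-1/2}\sum g(X_i)$. Given the sample, $W_n$ is exactly normal. Given $g$, it is asymptotically normal. Comparing the two variances proves the theorem.

The device of conditioning a Gaussian sum in two ways is borrowed. Donati-Martin and Yor (1991) use it for identities in law between quadratic functionals of Brownian motion. Combined with the law of large numbers, it proves Schoenberg's theorem; see Khoshnevisan (2005), who traces that proof to Kelker (1970). Gaussian averages of characteristic functions are also a classical tool for tightness in Hilbert space. We have not seen the device used for the present theorem.

Two points in Boos's statement need comment.

(a) He writes $\sum\lambda_k<\infty$ for a collection of eigenvalues with no specified order. We take this to mean $\sum|\lambda_k|<\infty$. Otherwise a reordering would shift the right side of (1.2) by a constant and leave the left side unchanged. For completeness, Remark (ii) of Section 2 also covers conditional convergence in a fixed order.

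(b) He treats the identity $\int Q(x,x)\,dF(x)=\sum\lambda_k$ as a consequence of summability. It is not one, and (1.2) can fail. The role of the diagonal is well known (see Beutner and Zähle (2014), Section 1). We keep his hypotheses and display the missing term.

Section 2 contains the complete proof. Section 3 shows that the diagonal term cannot be dropped, so that Section 2 gives (1.2) in every case where it is true under these hypotheses. Section 4 treats L- and M-statistics.

## 2. Differentials

Let $T$ be a real functional on a convex set of d.f.'s containing $F$ and the point masses $\delta_x$ at the possible observations. Let $\|\cdot\|$ be a norm on the linear span of differences of these d.f.'s, and let $T(F;\Delta)$ be a given functional on that span.

DEFINITION. A bilinear form $T^2(F;\Delta_1,\Delta_2)$ is a *weak stochastic second differential* of $T$ at $F$, relative to $\|\cdot\|$, $\{X_i\}$ and $T(F;\Delta)$, if

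$$T(F_n)-T(F)-T(F;F_n-F)-\tfrac12T^2(F;F_n-F,F_n-F)=o_p(\|F_n-F\|^2).\ \square \tag{2.1}$$

Put $Q(x,y)=\frac12T^2(F;\delta_x-F,\delta_y-F)$. Since $F_n-F=n^{-1}\sum(\delta_{X_i}-F)$, bilinearity gives

$$\tfrac n2\,T^2(F;F_n-F,F_n-F)=\frac1n\sum_{i=1}^n\sum_{j=1}^nQ(X_i,X_j). \tag{2.2}$$

The conditions on the kernel are that it be measurable and symmetric, with

$$\iint Q^2\,dF\,dF<\infty,\qquad \int Q(\cdot,y)\,dF(y)=0\ \text{ a.e. }[F]. \tag{2.3}$$

Besides the scalar central limit theorem and the law of large numbers, we use two textbook facts.

(A) *Spectral theorem.* A symmetric $Q\in L_2(F\times F)$ has the expansion $Q(x,y)=\sum_k\lambda_kf_k(x)f_k(y)$ in $L_2(F\times F)$. The $\lambda_k$ are the nonzero eigenvalues of its integral operator, listed with multiplicity, and the $f_k$ are corresponding orthonormal eigenfunctions.

(B) *Continuity theorem* (Kallenberg (2002), Theorem 5.3). Let $\xi_n,\xi$ be random vectors in $[0,\infty)^2$. If $Ee^{-u\cdot\xi_n}\to Ee^{-u\cdot\xi}$ for every $u\in[0,\infty)^2$, then $\xi_n\xrightarrow{d}\xi$.

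LEMMA 1. *Let $\{X_i\}$ be i.i.d. with d.f. $F$. Let $\{f_k\}$ be orthonormal in $L_2(F)$ with $\int f_k\,dF=0$, and put $S_{nk}=n^{-1/2}\sum_{i=1}^nf_k(X_i)$. If $\sum|\lambda_k|<\infty$, then*

$$Y_n=\sum_k\lambda_kS_{nk}^2\ \xrightarrow{d}\ Y=\sum_k\lambda_kZ_k^2 . \tag{2.4}$$

PROOF. Take the $Z_k$ independent of the $X_i$. For summable $\mu_k\ge0$ set

$$g(x)=\sum_k\sqrt{\mu_k}\,Z_kf_k(x),\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^ng(X_i)=\sum_k\sqrt{\mu_k}\,Z_kS_{nk}.$$

The sums $\sum\mu_kf_k(X_i)^2$ and $\sum\mu_kZ_k^2$ have finite means, so they are a.s. finite. The first makes the series for $g(X_i)$ converge a.s. The second makes the series for $g$ converge in $L_2(F)$, and by Fubini's theorem the two limits agree.

Given the $X$'s, $W_n$ is $N(0,\sum\mu_kS_{nk}^2)$. Given the $Z$'s, the $g(X_i)$ are i.i.d. with mean $0$ and variance $\sum\mu_kZ_k^2$. The central limit theorem and bounded convergence therefore give

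$$E\exp\Big(-\tfrac12\sum_k\mu_kS_{nk}^2\Big)=Ee^{iW_n}\longrightarrow E\exp\Big(-\tfrac12\sum_k\mu_kZ_k^2\Big). \tag{2.5}$$

Write $Y_n^\pm=\sum\lambda_k^\pm S_{nk}^2$ and $Y^\pm=\sum\lambda_k^\pm Z_k^2$, where $\lambda_k^\pm=\max(\pm\lambda_k,0)$. With $\mu_k=2s\lambda_k^++2t\lambda_k^-$ and $s,t\ge0$, (2.5) is the hypothesis of (B) for $(Y_n^+,Y_n^-)\xrightarrow{d}(Y^+,Y^-)$. Subtract the coordinates. □

THEOREM 1. *Let the $X_i$ have common d.f. $F$; they may be dependent. Assume (2.1) and $\sqrt n\|F_n-F\|=O_p(1)$. Then*

$$R_n-\tfrac n2\,T^2(F;F_n-F,F_n-F)\xrightarrow{p}0 . \tag{2.6}$$

*Assume in addition that the $X_i$ are independent, that $Q$ is symmetric and satisfies (2.3), and that $\sum|\lambda_k|<\infty$. Then*

$$R_n-d_n\xrightarrow{d}\sum_k\lambda_kZ_k^2,\qquad\text{where}\quad d_n=\frac1n\sum_{i=1}^nQ(X_i,X_i)-\sum_k\lambda_k . \tag{2.7}$$

*In particular (1.2) holds whenever $d_n\xrightarrow{p}0$, and hence whenever*

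$$\int Q(x,x)\,dF(x)=\sum_k\lambda_k . \tag{2.8}$$

PROOF. Multiplying (2.1) by $n$ gives (2.6).

The eigenfunctions in (A) are centered, since $\lambda_k\int f_k\,dF=\iint Q(x,y)f_k(y)\,dF(x)\,dF(y)=0$ by (2.3). Because $\sum|\lambda_k|f_k^2$ is integrable, the series in (A) converges absolutely a.e. Hence for $i\ne j$ we have $Q(X_i,X_j)=\sum\lambda_kf_k(X_i)f_k(X_j)$ a.s. Put $D(x)=Q(x,x)-\sum\lambda_kf_k(x)^2$. Summing over $i$ and $j$,

$$\frac1n\sum_{i=1}^n\sum_{j=1}^nQ(X_i,X_j)=Y_n+D_n\ \text{ a.s.},\qquad D_n=\frac1n\sum_{i=1}^nD(X_i). \tag{2.9}$$

The law of large numbers, applied to $\sum\lambda_kf_k^2$, gives $D_n-d_n\to0$ a.s. So Lemma 1 yields

$$\frac1n\sum_{i=1}^n\sum_{j=1}^nQ(X_i,X_j)-d_n\xrightarrow{d}Y . \tag{2.10}$$

With (2.2) and (2.6), this is (2.7). Under (2.8), $d_n\to0$ a.s. by the law of large numbers. □

REMARKS. (i) Relation (2.10) is Boos's Lemma 3 with the diagonal restored. Its proof uses only the i.i.d. assumption and the conditions on $Q$.

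(ii) Summability can be removed by the classical approximation step, for which we claim no simplification. Let $U_n(Q)=n^{-1}\sum_{i\ne j}Q(X_i,X_j)$, and let $Q_m$ be the sum of the first $m$ terms in (A). By (2.10), $U_n(Q_m)\xrightarrow{d}\sum_{k\le m}\lambda_k(Z_k^2-1)$. Terms belonging to distinct pairs $\{i,j\}$ are orthogonal, so

$$E\big(U_n(Q)-U_n(Q_m)\big)^2\le\varepsilon_m^2=2\sum_{k>m}\lambda_k^2 .$$

The tail of $\sum\lambda_k(Z_k^2-1)$ has variance $\varepsilon_m^2$. Hence the characteristic functions of $U_n(Q)$ and $\sum\lambda_k(Z_k^2-1)$ differ at $u$ by at most $2|u|\varepsilon_m+o(1)$, for every $m$. Thus $U_n(Q)\xrightarrow{d}\sum\lambda_k(Z_k^2-1)$, and (2.7) persists when $\sum\lambda_k$ converges only in some fixed order.

## 3. The Diagonal Term

Nothing in this section is needed for Theorem 1. Its purpose is to show that no true case of Boos's statement has been lost.

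EXAMPLE. On the d.f.'s supported by $[0,1]$, let

$$T(G)=\Big(\int x\,dG-\tfrac12\Big)^2+\sum_xG\{x\}^2,$$

where $G\{x\}$ is the mass at $x$. Let $F$ be uniform, the $X_i$ independent, and $\|\cdot\|$ the supremum norm, so that $\sqrt n\|F_n-F\|=O_p(1)$. Then (2.1) holds with no remainder if $T(F;\Delta)=0$ and

$$\tfrac12T^2(F;\Delta_1,\Delta_2)=\int x\,d\Delta_1\int x\,d\Delta_2+\sum_x\Delta_1\{x\}\Delta_2\{x\}.$$

The kernel $Q(x,y)=(x-\frac12)(y-\frac12)+I(x=y)$ satisfies (2.3), and its only nonzero eigenvalue is $1/12$. But $R_n=n(\bar X-\frac12)^2+1\xrightarrow{d}Z_1^2/12+1$, so (1.2) fails.

When $Q(x,x)$ is integrable, (2.7) shows at once that (1.2) is equivalent to (2.8). The next result needs no integrability.

THEOREM 2. *Under all the assumptions leading to (2.7), relation (1.2) holds if and only if $d_n\xrightarrow{p}0$.*

PROOF. Sufficiency is part of Theorem 1. Assume (1.2). By (2.6) and (2.9), $Y_n+D_n\xrightarrow{d}Y$, so $\{D_n\}$ is tight. We must show $D_n\xrightarrow{p}0$. By tightness there is $u_0>0$ such that $|Ee^{iuD_n}|\ge\frac12$ for all $n$ and all $|u|\le u_0$.

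Fix such a $u$ and a real $g\in L_2(F)$. Put $a_n=e^{ig/\sqrt n}$ and $b_n=e^{iuD/n}$, and write $h^\circ=h(X_1)-h(X_2)$ for any function $h$. Then $\sqrt n|a_n^\circ|\le|g^\circ|$ and $\sqrt n\,b_n^\circ\to0$ a.s. Also

$$nE|b_n^\circ|^2=2n\Big(1-\Big|\int b_n\,dF\Big|^2\Big)\le2n(1-4^{-1/n})\le3 .$$

By the Cauchy–Schwarz inequality $\{na_n^\circ b_n^\circ\}$ is uniformly integrable, so

$$n\Big(\int a_nb_n\,dF-\int a_n\,dF\int b_n\,dF\Big)=\tfrac n2E\,a_n^\circ b_n^\circ\to0 .$$

Use $|z^n-w^n|\le n|z-w|$ for $|z|,|w|\le1$, and then average over the random $g$ of Lemma 1. For $s,t\ge0$ this gives

$$Ee^{-sY_n^+-tY_n^-+iuD_n}-Ee^{-sY_n^+-tY_n^-}\,Ee^{iuD_n}\to0 .$$

Let $(Y^+,Y^-,D_\infty)$ be any subsequential limit in law of $(Y_n^+,Y_n^-,D_n)$. A finite complex measure on $[0,\infty)^2$ is determined by its Laplace transform, so $E(e^{iuD_\infty}\mid Y^+,Y^-)=Ee^{iuD_\infty}$. Since $Y+D_\infty$ has the law of $Y$, we get $Ee^{iuY}=Ee^{iuY}Ee^{iuD_\infty}$ for $|u|\le u_0$. Hence $Ee^{iuD_\infty}=1$ near $u=0$, which forces $D_\infty=0$. □

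## 4. L- and M-Statistics

### 4.1. The kernels

One computation shows that the diagonal causes no trouble in either of Boos's applications. Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L_2(F)$.

LEMMA 2. *Let $Q(x,y)=\int h_t(x)h_t(y)w(t)\,dm(t)$, where $m$ is $\sigma$-finite and $h$, $w$ are measurable. Suppose that $\int h_t\,dF=0$ for all $t$ and $\int\|h_t\|_2^2|w(t)|\,dm(t)<\infty$. Then (2.3), $\sum|\lambda_k|<\infty$ and (2.8) all hold.*

PROOF. The inequality of Minkowski and Fubini's theorem give (2.3). Complete $\{f_k\}$ to an orthonormal basis $\{e_j\}$ by functions in the null space of the operator. The eigenvalue belonging to $e_j$ is $\int\langle h_t,e_j\rangle^2w\,dm$. By Parseval's identity these eigenvalues are absolutely summable, with sum $\int\|h_t\|_2^2w\,dm=\int Q(x,x)\,dF(x)$. □

EXAMPLE. For the L-functional $\int_0^1F^{-1}(t)J(t)\,dt$, Boos's kernel has this form with $m$ Lebesgue measure, $h_t(x)=I(x\le t)-F(t)$ and $w(t)=-\frac12J'(F(t))$. Here $\|h_t\|_2^2=F(t)(1-F(t))$. Lemma 2 applies when $J'$ is bounded and $\int F(1-F)\,dt<\infty$. Both follow from the hypotheses of the corollary to his Theorem 3. That corollary therefore needs no diagonal correction, and its summability assumption is automatic.

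### 4.2. A second order theorem for M-statistics

Boos's longest proof is that of his Theorem 4, on roots of $\lambda_{F_n}(t)=0$, where $\lambda_G(t)=\int\psi(x-t)\,dG(x)$. It uses variation norms, the Kolmogorov statistic and four remainder terms. The proof below applies the variance of a sample mean to a single remainder. Representations of this type are known in other settings (Jurečková (1985), Omelka (2010)), and our interest is in the proof. We translate so that the true value is $0$.

THEOREM 3. *Let $\{X_i\}$ be i.i.d. with d.f. $F$. Let $\psi$ be locally absolutely continuous, with $\psi'$ a Borel version of its derivative. Suppose that $\psi,\psi'\in L_2(F)$, that $b=\int\psi'\,dF\ne0$, and that*

$$\omega(\delta)=\sup_{|s|\le\delta}\|\psi'(\cdot-s)-\psi'\|_2\to0,\quad\delta\to0, \tag{4.1}$$

$$\lambda_F(t)=-bt+o(t^2),\quad t\to0 . \tag{4.2}$$

*Let $T_n\xrightarrow{p}0$ and $P(\lambda_{F_n}(T_n)=0)\to1$. Put $v=\psi'-b$, $A_n=\int\psi\,dF_n$ and $B_n=\int v\,dF_n$. Then*

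$$T_n=\frac{A_n}b-\frac{A_nB_n}{b^2}+o_p(n^{-1}), \tag{4.3}$$

$$n\Big(T_n-\frac{A_n}b\Big)\xrightarrow{d}\lambda_1Z_1^2+\lambda_2Z_2^2,\qquad\lambda_{1,2}=\frac{-\langle\psi,v\rangle\pm\|\psi\|_2\|v\|_2}{2b^2}. \tag{4.4}$$

PROOF. Fix $\delta_0>0$ with $\omega(\delta_0)<\infty$. For $|t|\le\delta_0$, integrate the identity

$$\psi(x-t)=\psi(x)-t\psi'(x)-\int_0^t[\psi'(x-s)-\psi'(x)]\,ds$$

against $F_n-F$. Since $\lambda_F(0)=0$, we obtain

$$\lambda_{F_n}(t)=\lambda_F(t)+A_n-tB_n-r_n(t),\qquad r_n(t)=\int_0^t\!\int[\psi'(x-s)-\psi'(x)]\,d(F_n-F)(x)\,ds .$$

The inner integral is a centered sample mean with variance at most $\omega(|s|)^2/n$. Hence

$$E\sup_{|t|\le\delta}|r_n(t)|\le2\delta\,\omega(\delta)/\sqrt n,\qquad\delta\le\delta_0 . \tag{4.5}$$

Set $t=T_n$ and use (4.2). With probability tending to one,

$$\big(b+B_n+o_p(1)T_n\big)T_n=A_n-r_n(T_n). \tag{4.6}$$

Both $A_n$ and $B_n$ are $O_p(n^{-1/2})$. Taking $\delta=\delta_0$ in (4.5) gives $r_n(T_n)=O_p(n^{-1/2})$, so $T_n=O_p(n^{-1/2})$ by (4.6). Taking $\delta=M/\sqrt n$, for arbitrary fixed $M$, now gives $r_n(T_n)=o_p(n^{-1})$. Thus $(b+B_n)T_n=A_n+o_p(n^{-1})$, and division yields (4.3).

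Finally, $-nA_nB_n/b^2=n^{-1}\sum\sum Q(X_i,X_j)$ with

$$Q=-\frac{\psi\otimes v+v\otimes\psi}{2b^2}=\frac{(\psi-v)\otimes(\psi-v)-(\psi+v)\otimes(\psi+v)}{4b^2},$$

where $(f\otimes h)(x,y)=f(x)h(y)$. Lemma 2 applies to this kernel. Its range lies in the span of $\psi$ and $v$, and applying it to $\|v\|_2\psi\mp\|\psi\|_2v$ shows that its nonzero eigenvalues are the nonzero members of $\{\lambda_1,\lambda_2\}$. So (4.4) follows from (2.10). □

REMARK. This contains Boos's Theorem 4, with the kernel symmetrized as he prescribes after its proof. He assumes $\psi,\psi'\in L_2(F)$, $\lambda_F(0)=\lambda_F''(0)=0\ne\lambda_F'(0)$, and the same conditions on $T_n$. He also assumes that $\psi'$ is continuous and that the total variation $\|\psi'(\cdot-s)-\psi'\|_V$ tends to $0$ with $s$. Then

$$\sup_x|\psi'(x-s)-\psi'(x)|\le|\psi'(-s)-\psi'(0)|+\|\psi'(\cdot-s)-\psi'\|_V\to0 .$$

This gives (4.1) and permits differentiation of $\lambda_F$ under the integral, so $b=-\lambda_F'(0)$. Taylor's formula then gives (4.2). Relations (4.3) and (4.4) are his (4.26) and (4.28). His variation condition (4.20) on $\psi$ itself is not needed.

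EXAMPLE. Let $\psi(x)=\max(-k,\min(k,x))$ with $\psi'(x)=I(-k<x\le k)$. This is Huber's score, which Boos's theorem excludes. Let $F$ be symmetric about $0$ and differentiable at $\pm k$, with $\alpha=F(-k)<\frac12$, so that $b=1-2\alpha$. Condition (4.1) holds because $F$ has no atoms at $\pm k$. Condition (4.2) holds because

$$\lambda_F(t)=-\int_0^t[F(s+k)-F(s-k)]\,ds$$

and $F'(k)=F'(-k)$. Theorem 3 therefore applies to every consistent sequence of roots. Here $\langle\psi,v\rangle=0$ and $\|v\|_2^2=b(1-b)$, so the limit in (4.4) has variance

$$\frac{\|\psi\|_2^2}{b^2}\cdot\frac{2\alpha}{1-2\alpha}.$$

This is the value Boos anticipated in his (4.40).
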